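\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbc}{\mathbb{C}}
\newcommand{\bbbz}{\mathbb{Z}}
\newcommand{\bbbt}{\mathbb{T}}
\newcommand{\Tri}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\htwo}{\mathcal{H}^2}
\newcommand{\const}{\mathsf{C}}
\newcommand{\smallconst}{\mathsf{c}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Logarithmic nearfields for radial kernel functions on smooth surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"orm and Henningsen have shown that translation-invariance reduces the
farfield of an $\htwo$-matrix of dimension $n$ and rank $k$ to
$\Oh(k^2\log n)$ coefficients, while the nearfield keeps $\Oh(kn)$.
We study how far symmetry can reduce the nearfield on shape-regular
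quasi-uniform meshes inscribed in a smooth closed surface in $\bbbr^3$.

We prove that the vertices of every sufficiently fine mesh can be moved along
the surface, by an arbitrarily small fixed fraction of the mesh width $h$, so
that all pairs of triangles at distance $\Oh(h)$ fall into
$\Oh(\log(1/\epsilon))$ congruence classes up to a relative error $\epsilon$,
provided that $\epsilon\geq h^\alpha$ for a fixed $\alpha<2$.
For the single-layer operator with piecewise constant basis functions, the
nearfield can then also be represented by $\Oh(k^2\log n)$ coefficients, with
relative accuracy $h^\alpha$. The kernel-independent leaf matrices are not
reduced.

No mesh has asymptotically fewer classes, where on a torus we prove this for
$\epsilon=h^\alpha$, $1<\alpha<2$. Both the rotations and the bound on
$\alpha$ are needed: translations alone leave $\Omega(n)$ classes for
$\epsilon\leq h$, and for $\epsilon=h^\alpha$ with $\alpha>2$ the number of
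classes grows at least like a power of $n$ unless the surface is a round sphere.
\end{abstract}

\section{Introduction}
\label{se:introduction}

Boundary element methods replace an elliptic partial differential equation in
a bounded domain in $\bbbr^3$ by an integral equation on its boundary $\Gamma$
\cite{SASC11}. We assume that $\Gamma$ is smooth and connected and that it is
approximated by plane triangles $\Delta_1,\ldots,\Delta_n$ of size $h$.
Galerkin's method with piecewise constant basis functions then requires the
dense matrix $G\in\bbbr^{n\times n}$ with the entries
\begin{equation}\label{eq:entries}
  G_{ij}:=\int_{\Delta_i}\int_{\Delta_j} g(x,y)\,dy\,dx .
\end{equation}

Panel clustering \cite{HANO89}, the fast multipole method \cite{GRRO87} and
$\htwo$-matrices \cite{BOHA02,BO10} approximate the \emph{farfield} of $G$ by
blocks of low rank $k$ and keep the \emph{nearfield} as it is.
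For translation-invariant kernel functions, B\"orm and Henningsen
\cite{BOHE22} arrange for most farfield blocks to share their coefficients:
their transfer and coupling matrices take only $\Oh(k^2\log n)$ units of
storage. The leaf matrices and the nearfield take $\Oh(kn)$ units, which they
attribute to the unstructured mesh. The nearfield contains all singular
integrals, and in their largest experiment on the sphere it occupies about
$70\%$ of the storage for the single-layer matrix.

It is natural to ask whether the nearfield can share its coefficients, too,
if we are allowed to adjust the mesh. We will see that translations cannot
achieve this on any mesh, structured or not. Many kernel functions, however,
are also invariant under rotations and reflections. We consider
\emph{radial} kernel functions
\begin{equation}\label{eq:radial}
  g(x,y)=g_0(|x-y|),\qquad |g_0(t)|\leq \const t^{-1},\qquad
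  |g_0'(t)|\leq \const t^{-2},
\end{equation}
e.g., the Laplace kernel with $g_0(t)=1/(4\pi t)$, for which congruent pairs
of triangles yield identical entries. In a plane, we could simply move all
vertices to a lattice and obtain a bounded number of congruence classes.
A curved surface carries no such lattice.

Meshes with few classes of faces have been studied in architectural geometry,
where they are computed by clustering and numerical optimization
\cite{SISC10,FLHC10} without a bound for the number of classes.
The only upper bounds we are aware of are elementary: rounding the edge lengths
gives $\Oh(\epsilon^{-3})$ classes of triangles at a tolerance $\epsilon$, and
rotational symmetry gives $\Oh(\sqrt n)$ classes on the sphere.
In the opposite direction, fine triangulations of the sphere cannot have nearly
equal edges \cite{MA19}, and a fixed finite set of exact face shapes admits only
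finitely many convex polyhedra, see \cite[Section~6]{GE26} and
\cite[Appendix~C]{SE26}.

In this article, we show that the correct order is $\log(1/\epsilon)$ for a
wide range of tolerances. Starting with an arbitrary shape-regular
quasi-uniform mesh, we keep its connectivity and move its vertices slightly
along $\Gamma$. For $\epsilon\geq h^\alpha$ and a fixed $\alpha<2$, the pairs of
triangles at distance $\Oh(h)$ then fall into $\Oh(\log(1/\epsilon))$ classes,
no matter how large $n$ is. The surface does not have to possess any symmetry.

The idea is to cover $\Gamma$ by pieces of plane lattices.
Neighbouring pieces differ by arbitrary angles and offsets. We write these
numbers with a bounded number of digits in a large base $Q$ and apply each digit
in unit steps, so that only a bounded number of step sizes occurs.
Along a closed curve, the steps do not cancel, but leave carries, and we resolve
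these in $\Oh(\log Q)$ layers. The layers for the angles and the layers for the
offsets occupy disjoint parts of the surface, so their contributions are added
and not multiplied. The construction uses two familiar tools, namely digital
straight lines \cite{BR65} and dyadically graded triangulations \cite{BEEPGI94}.

Section~\ref{se:construction} describes the construction.
In Section~\ref{se:complexity} we count the classes
(Theorem~\ref{th:classes}) and conclude that all kernel-dependent data of the
$\htwo$-matrix, the nearfield included, can be represented by
$\Oh(k^2\log n)$ coefficients (Theorem~\ref{th:storage}).
Section~\ref{se:lower} proves that the logarithm is necessary, that rotations are
necessary, and that the exponent $2$ cannot be increased unless $\Gamma$ is a
round sphere. These lower bounds concern sharing coefficients by congruence,
not arbitrary ways of encoding or recomputing a matrix.

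\section{Meshes with few congruence classes}
\label{se:construction}

Let $P$ denote the closest-point projection from a tubular neighbourhood of
$\Gamma$ onto $\Gamma$.

\begin{definition}[Mesh]
An \emph{$(h,\rho)$-mesh} is a simplicial surface of plane triangles with
vertices on $\Gamma$ that is mapped homeomorphically onto $\Gamma$ by $P$ and
whose triangles have diameter at most $h$ and inradius at least $\rho h$.
\end{definition}

The letters $\const$ and $\smallconst$ denote positive constants that may change
from line to line. Like the constants in the $\Oh$-notation and in the word
``bounded'', they depend only on $\Gamma$, on $g$, and on the fixed parameters
$\rho$, $\alpha$, $\delta$, $K$. Mesh widths are always assumed to be
sufficiently small. We use the following standard facts.
\begin{itemize}
\item[(M1)] There is a $\rho_0>0$ such that $(h,\rho_0)$-meshes exist for all
small $h$, see, e.g., \cite{BOOU05}.
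\item[(M2)] We have $n\sim h^{-2}$, and the vertex degrees are bounded.
A point $x$ of a triangle has distance $\Oh(h^2)$ from $\Gamma$, and the normal
of the triangle differs by $\Oh(h)$ from that of $\Gamma$ in $Px$.
Hence $P$ changes lengths by a factor of $1+\Oh(h^2)$, and the angles at a
vertex add up to $2\pi+\Oh(h^2)$.
\item[(M3)] Points $x,y$ of a mesh are connected within the mesh by a path of
length at most $\const|x-y|$, and at most $2|x-y|$ if they are close.
Hence the nodal hat functions have Lipschitz constant $\const/h$, distinct
vertices have distance at least $\smallconst h$, and vertices $x,y$ are connected
by at most $\const|x-y|/h$ edges. This also applies to shape-regular
quasi-uniform subdivisions of a mesh.
\item[(M4)] There is a $\delta_0>0$, depending on $\rho$, such that moving the
vertices along $\Gamma$ by at most $\delta_0h$ yields a $(2h,\rho/4)$-mesh.
\end{itemize}

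\begin{definition}[Congruence classes]
Two tuples $(p_a)$ and $(q_a)$ of points are \emph{$\epsilon$-congruent} if
\begin{equation*}
  (1+\epsilon)^{-1}|p_a-p_b|\leq|q_a-q_b|\leq(1+\epsilon)|p_a-p_b|
  \qquad\text{for all } a,b .
\end{equation*}
We represent a triangle by the triple of its vertices in some order, and a pair
of triangles by the concatenation of two such triples. A set of triangles or of
pairs \emph{falls into $N$ classes with tolerance $\epsilon$} if it can be
split into $N$ subsets of mutually $\epsilon$-congruent tuples.
\end{definition}

The construction depends on a fixed number $K\geq1$ of digits, on a base $Q$
that is a power of two and larger than a suitable constant $Q_0$, and on a
coarse mesh width $H$ with
\begin{equation}\label{eq:tau}
  H^2\leq\tau:=Q^{-K}.
\end{equation}
Let $\Tri_0$ be an $(H,\rho_0)$-mesh. We call its triangles \emph{faces} and
denote their union by $\Gamma_0$. A \emph{frame} of a face is an
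orientation-preserving real-linear isometry $F$ from $\bbbc$ onto the subspace of
$\bbbr^3$ parallel to the face. Its adjoint $F^*$ provides plane coordinates.
If $F,F'$ are frames of faces at distance $\Oh(H)$, their normals differ by
$\Oh(H)$, and therefore
\begin{equation}\label{eq:frames}
  F'^*F=e^{i\omega}+\Oh(\tau)\quad\text{for some }\omega\in\bbbr,
  \qquad
  F'^*\xi=(F'^*F)F^*\xi+\Oh(\tau l)
\end{equation}
for all vectors $\xi$ with length $\Oh(l)$ and normal component $\Oh(Hl)$.
In particular, changes of frames can be composed up to an error of $\Oh(\tau)$.

\paragraph{Angles on the coarse edges.}
In the first phase, we let $\phi_0:=2\pi/100$ and $\phi_r:=\phi_0Q^{-r}$.
With the unit vectors $e_1,\ldots,e_K\in\bbbr^K$ and $e_0:=0$ we define the
\emph{carries} and the corresponding torus by
\begin{equation*}
  c_r:=Qe_r-e_{r-1},\qquad \bbbt:=\bbbr^K/(\bbbz c_1+\ldots+\bbbz c_K).
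\end{equation*}
The function
\begin{equation*}
  \Theta(u):=\sum_{r=1}^K\phi_r\lfloor u_r\rfloor
\end{equation*}
is additive on $\bbbz^K$ and induces a map from $\bbbt$ to $\bbbr/\phi_0\bbbz$.
In the expression $e^{i\Theta(u)}$ we may use any representative.
If $u,u'\in\bbbt$ have bounded distance, then, modulo $2\pi$,
\begin{equation}\label{eq:angles}
  \Theta(u)-\Theta(u')\in
  A:=\Big\{\sum_{r=0}^K b_r\phi_r\ :\ b_r\in\bbbz,\ |b_r|\leq\const\Big\}.
\end{equation}
The cardinality of $A$ is bounded. We will increase the constant in its
definition a fixed number of times without changing the notation.

For every vertex $v$ of $\Tri_0$ we pick a frame $\bar F_v$ of an adjacent
face. For every edge $vw$, expansion in base $Q$ yields vectors
$a_{vw}=-a_{wv}\in\bbbz^K$ with $\|a_{vw}\|_\infty<Q$ and
\begin{equation*}
  \bar F_v^*\bar F_w=e^{i\omega}+\Oh(\tau),\qquad
  \omega\equiv\Theta(a_{vw})\pmod{\phi_0}.
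\end{equation*}
Let $f$ be a face with the vertices $v_0,v_1,v_2$ in positive order.
By (\ref{eq:frames}), the angles of its three edges add up to $\Oh(\tau)$ modulo
$\phi_0$. They are multiples of $\phi_K=\phi_0\tau$, so there is a bounded
integer $b$ such that
\begin{equation*}
  a:=a_{v_0v_1}+a_{v_1v_2}+a_{v_2v_0}-be_K
  \qquad\text{satisfies}\qquad \sum_{r=1}^K a_rQ^{-r}\in\bbbz .
\end{equation*}
The numbers $\mu_r:=\sum_{j=r}^K a_jQ^{r-1-j}$ are bounded, and
$\mu_1\in\bbbz$ and $a_r=Q\mu_r-\mu_{r+1}$ imply
\begin{equation}\label{eq:carries}
  a=\mu_1c_1+\ldots+\mu_Kc_K,\qquad \mu_r\in\bbbz .
\end{equation}
We therefore obtain a continuous map $u_f\colon\partial f\to\bbbt$ by starting
with $u_f(v_0)=0$ and proceeding affinely along the edges with the increments
$a_{v_0v_1}$, $a_{v_1v_2}$ and $a_{v_2v_0}-be_K$.
We choose a frame $F_f$ of $f$ with $F_f^*\bar F_{v_0}=1+\Oh(\tau)$ and let
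\begin{equation}\label{eq:field}
  F_f(x):=F_f\,e^{i\Theta(u_f(x))}.
\end{equation}
For a point $x=(1-t)v+tw$ on an edge of $f$, we have
$u_f(x)=u_f(v)+ta_{vw}+\Oh(1)$ with an integer vector $u_f(v)$, and thus
\begin{equation}\label{eq:match}
  \bar F_v^*F_f(x)\in e^{i\Theta(ta_{vw})}e^{iA}+\Oh(\tau).
\end{equation}
The right-hand side does not depend on $f$.

\paragraph{Carry cells.}
If $a\neq0$, the map $u_f$ cannot be extended continuously to $f$.
In the second phase, we construct a cell that absorbs one carry $sc_r$, where
$s\in\{-1,1\}$. We let $\phi:=s\phi_r$ and consider the bending map
\begin{equation*}
  \Psi(x+iy):=\int_0^x e^{i\phi t}\,dt+iy\,e^{i\phi x},
\end{equation*}
which turns horizontal translations into rigid motions:
\begin{equation}\label{eq:equivariance}
  \Psi(\zeta+t)=e^{i\phi t}\Psi(\zeta)+\Psi(t)
  \qquad\text{for all }\zeta\in\bbbc,\ t\in\bbbr .
\end{equation}
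Let $L:=\log_2Q$. We split the square $[0,Q]^2\subseteq\bbbc$ into rows of boxes.
Row $0$ is given by $0\leq y\leq1$ and consists of unit squares, each cut by its
ascending diagonal. Row $\ell\in\{1,\ldots,L\}$ is given by
$2^{\ell-1}\leq y\leq2^\ell$ and consists of boxes of width $2^\ell$, each cut
into three triangles by joining the midpoint of its lower side to its upper
corners. This is a conforming triangulation by right isosceles triangles.

Let $\Phi$ be the piecewise affine interpolant of $\Psi$.
Since $\Psi$ is affine on vertical lines, $\Phi$ extends continuously to the
rectangle $W:=[-1,Q+1]\times[0,Q]$ by a rigid motion with derivative $1$ on the
left strip and one with derivative $e^{i\phi Q}$ on the right strip.
Due to $Q|\phi|\leq\phi_0$, we have $|\partial_x\Psi-1|\leq2\phi_0$ and
$|\partial_y\Psi-i|\leq\phi_0$ on the square. Interpolation on right triangles
increases Lipschitz constants by a factor of at most $\sqrt2$, so
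\begin{equation}\label{eq:lip}
  \operatorname{Lip}(\Phi-\operatorname{id})\leq\sqrt{10}\,\phi_0\leq 1/4 .
\end{equation}
We call $(0,Q)\times(1,Q-1)$ the \emph{core} and the remainder of $W$ the
\emph{rim}. On the rim, we define a continuous map into $\bbbt$ by
\begin{equation}\label{eq:rim}
  u(x+iy):=\begin{cases}
    0 &\text{if } x\leq0,\\
    sx\,e_r &\text{if } 0\leq x\leq Q,\ y\leq1,\\
    sQe_r\equiv se_{r-1} &\text{if } x\geq Q,\\
    s(x/Q)\,e_{r-1} &\text{if } 0\leq x\leq Q,\ y\geq Q-1 .
  \end{cases}
\end{equation}
Its increment along one positive circuit of the rim is $sc_r$.

We identify the plane of a face $f$ with $\bbbc$ by $F_f$. For every $r$, we place
$|\mu_r|$ translates of $\lambda\Phi(W)$ with $s=\operatorname{sgn}\mu_r$ in $f$,
where $\lambda:=\smallconst_1H/Q$. We call them \emph{cells} and transfer the
core, the rim and the map (\ref{eq:rim}) to them, thus defining $u_f$ on the rims.
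The number of cells per face is bounded, so we can fix $\smallconst_1$, the same
for all faces, such that the cells lie in discs at distance at least
$\smallconst H$ from each other and from $\partial f$.

Now $u_f$ can be extended to the complement of the cores. Let $\zeta_j$ be the
image of the centre of $W$ in the $j$-th cell, and let $s_jc_{r_j}$ be its carry.
Then
\begin{equation*}
  u^0(\zeta):=\sum_j\frac{\arg(\zeta-\zeta_j)}{2\pi}\,s_jc_{r_j}
\end{equation*}
is a well-defined map into $\bbbt$ whose gradient is $\Oh(Q/H)$ outside of the
cores. It has the same increment as $u_f$ around every rim and, by
(\ref{eq:carries}), around $\partial f$. On each of these sets, $u_f-u^0$
therefore lifts to a map into $\bbbr^K$. The lifts have Lipschitz constant
$\Oh(Q/H)$, since path length within each set is comparable to Euclidean
distance. They can be chosen of size $\Oh(Q)$, since $\bbbt$ has a fundamental
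domain of this diameter. As the sets are $\smallconst H$ apart, the lifts
together form one function with Lipschitz constant $\Oh(Q/H)$.
We extend its components to $f$ without increasing their Lipschitz constants
\cite{MC34} and add $u^0$. The result is an extension of $u_f$ to $f$ without the
cores that has local Lipschitz constant $\Oh(Q/H)$, and (\ref{eq:field}) now
defines frames on this entire set.

\paragraph{The intermediate mesh.}
In the third phase, we fix an integer $M_1$ such that
$h_1:=H/(M_1Q)\leq\lambda/100$, and an integer $M_2$ such that
$\lambda/M_2\leq\rho_0h_1/10$. Both can be chosen independently of $Q$ and $H$.
We refine $\Tri_0$ uniformly by the factor $M_1Q$, i.e., we split every face into
$(M_1Q)^2$ congruent triangles.

Vertices lying in a cell are called \emph{marked}. We move each of them to a
nearest point of the copy of $\lambda\Phi(W\cap M_2^{-1}\bbbz[i])$ in its cell,
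which is at most $\lambda/M_2$ away. The gradient of an affine function on a
triangle is bounded by its maximal modulus divided by the inradius, so the
piecewise affine displacement has a gradient of at most $1/10$.
We obtain a triangulation $\Tri_1$ of $\Gamma_0$ that refines $\Tri_0$, with
diameters at most $2h_1$ and inradii at least $\rho_0h_1/2$.
An edge or triangle is \emph{marked} if all of its vertices are.

Every vertex $v$ outside of the cores receives the frame $F_v:=F_f(v)$, where
$f$ is any face containing $v$. We call $v$ an \emph{inner} vertex if it is within
distance $10h_1$ of a core in its face, and an \emph{outer} vertex otherwise.
By (\ref{eq:lip}), a core has distance at least $3\lambda/4$ from the boundary of
its cell. Hence the disc of radius $10h_1$ around an inner vertex is contained in
the cell, and all triangles at an inner vertex are marked.

\paragraph{Positions.}
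In the fourth phase, we take care of the unmarked triangles, whose shapes are
still arbitrary. Let $\Tri_2$ be the uniform refinement of $\Tri_1$ by the factor
$Q$, and let
\begin{equation*}
  h_2:=h_1/Q,\qquad \gamma:=\rho_0h_2/60,\qquad m:=KL,
  \qquad\text{so that } 2^{-m}=\tau .
\end{equation*}
We assign a new position $z(x)\in\bbbr^3$ to every vertex $x$ of $\Tri_2$.
In the vertices of $\Tri_1$ and on its marked edges and triangles, we let
$z(x):=x$. For complex numbers, $\lfloor\cdot\rfloor$ acts on the real and the
imaginary part.

Let $vw$ be an unmarked edge of $\Tri_1$ with a fixed orientation. We choose a
frame $F$ of a face containing it with $F^*F_v=1+\Oh(\tau)$. Expansion in base
$Q$ gives $b_0,\ldots,b_K\in\bbbz[i]$ with $|b_r|\leq\const Q$ such that
$\gamma\sum_r b_rQ^{-r}$ differs from $F^*(w-v)$ by at most $\sqrt2\gamma\tau$.
We let
\begin{equation}\label{eq:edge}
  z\big(v+\tfrac jQ(w-v)\big):=
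  v+\gamma F\sum_{r=0}^K Q^{-r}\lfloor jb_r/Q\rfloor
  \qquad\text{for all } 0<j<Q .
\end{equation}

Let $\Delta$ be an unmarked triangle of $\Tri_1$. We choose one of its vertices
$v$ and a frame $F_\Delta$ of its face with $F_\Delta^*F_v=1+\Oh(\tau)$.
For a vertex $x\in\Delta$ of $\Tri_2$, let $t(x)$ be $Q$ times its smallest
barycentric coordinate in $\Delta$. This integer vanishes on $\partial\Delta$ and
changes by at most one along an edge of $\Tri_2$.
Let $\pi(x)\in\partial\Delta$ be a vertex of $\Tri_2$ closest to the radial
projection of $x$ from the centroid onto $\partial\Delta$; for the centroid itself
the choice is arbitrary. For $x\notin\partial\Delta$, let $q(x)$ be a point of
\begin{equation*}
  F_\Delta^*\big(z(\pi(x))-v\big)+\gamma\bbbz[i]
\end{equation*}
closest to $F_\Delta^*(x-v)$. We round $q(x)$ to a precision that loses one bit
per layer:
\begin{equation}\label{eq:rounding}
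  z(x):=v+\gamma_xF_\Delta\lfloor q(x)/\gamma_x\rfloor,
  \qquad \gamma_x:=\gamma\,2^{\min\{t(x)-m,\,0\}} .
\end{equation}

In all cases, $z(x)-x$ is parallel to a face containing $x$ and has length at most
$3\gamma$. We extend $z$ piecewise affinely to $\Gamma_0$. By the choice of
$\gamma$, the gradient of $z-\operatorname{id}$ is at most $1/10$.
Finally, we return to the surface by
\begin{equation*}
  Z:=P\circ z\colon\Gamma_0\to\Gamma .
\end{equation*}

\section{Complexity estimates}
\label{se:complexity}

In the following, a \emph{dictionary} is a subset of $\bbbc$ of bounded
cardinality. Edge vectors are always taken with both orientations.

\begin{lemma}[Stars of $\Tri_1$]\label{le:stars}
There are dictionaries $S_0,\ldots,S_J$ with $J\leq\const\log Q$ such that the
following holds for every vertex $v$ of $\Tri_1$.
\begin{itemize}
\item[(a)] If $v$ is an inner vertex, there are a frame $F$ of its face and an
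index $j$ with $F^*e\in S_j$ for all edge vectors $e$ of the triangles at $v$.
\item[(b)] If $v$ is an outer vertex, we have $F_v^*F_w\in e^{iA}+\Oh(\tau)$ for
all neighbours $w$ of $v$, and $F_v^*e\in S_0$ for all marked edge vectors $e$ of
the triangles at $v$.
\end{itemize}
\end{lemma}
\begin{proof}
There are only $2K$ kinds of cells, so we may treat each kind separately.
Consider a marked edge of a triangle at $v$. Its endpoints correspond to points of
$W\cap M_2^{-1}\bbbz[i]$, and we connect these by a shortest path of horizontal
and vertical lattice steps. By (\ref{eq:lip}), the path has at most $M_2$ steps,
and its image stays within distance $10h_1$ of $v$.
All edges of the triangulation of $W$ have integer endpoints and are horizontal,
vertical or diagonal, so every step lies in a closed triangle or strip on which
$\Phi$ is affine. In the frame $F_f$, the edge vector is therefore a sum of at
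most $M_2$ terms
\begin{equation}\label{eq:steps}
  \lambda M_2^{-1}E\xi,\qquad \xi\in\{\pm1,\pm i\},
\end{equation}
where $E$ is the derivative of $\Phi$ on one of these pieces.
By (\ref{eq:equivariance}), the derivatives in the box of row $\ell$ with left end
$x_0$ form the set $e^{i\phi x_0}\mathcal E_\ell$, where $\mathcal E_\ell$ contains
at most three maps and does not depend on $x_0$. On the strips, the derivative is
$e^{i\phi x_0}$ with $x_0=0$ and $x_0=Q$, respectively.

Let $v$ be an inner vertex. All paths lie in a subset of $W$ of diameter less than
$1/2$, so they meet at most two consecutive rows $\ell,\ell+1$.
The numbers $x_0$ that occur are multiples of $2^\ell$ and differ by at most
$2^{\ell+1}$. After we rotate the frame by one of the angles $\phi x_0$, all
derivatives belong to
\begin{equation*}
  \big\{e^{ij2^\ell\phi}E\ :\ j\in\{-2,\ldots,2\},\
  E\in\{1\}\cup\mathcal E_\ell\cup\mathcal E_{\ell+1}\big\}.
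\end{equation*}
With (\ref{eq:steps}), we get one dictionary for every $\ell$, which proves (a).

Let $v$ be an outer vertex. In every face $f$ containing $v$, the disc of radius
$10h_1$ around $v$ avoids the cores, so $u_f$ varies by $\Oh(h_1Q/H)=\Oh(1)$ on
it. The first claim of (b) follows from (\ref{eq:angles}) if $F_v$ and $F_w$ are
taken from a face containing the edge $vw$, and (\ref{eq:match}) allows us to
change the face at either endpoint.
The paths now lie in the rim, so every step lies in a strip, in row $0$ or in row
$L$. On the four parts of the rim, the angles $\phi x_0$ are $0$,
$s\phi_r\lfloor x\rfloor$, $s\phi_{r-1}$ and $0$, while (\ref{eq:rim}) gives
$0$, $\phi_r\lfloor sx\rfloor$, $s\phi_{r-1}$ and $\phi_{r-1}\lfloor sx/Q\rfloor$
for $\Theta(u)$ modulo $\phi_0$. The differences are in $A$.
In the frame $F_v$, all derivatives hence belong to
$e^{iA}(\{1\}\cup\mathcal E_0\cup\mathcal E_L)$, and (\ref{eq:steps}) yields a
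single dictionary $S_0$.
\end{proof}

We fix an integer $r_0$. The \emph{patch} of a vertex $x$ of $\Tri_2$ consists of
all edges of $\Tri_2$ whose endpoints can be reached from $x$ along at most $r_0$
edges. Constants may depend on $r_0$.

\begin{lemma}[Patches of $\Tri_2$]\label{le:patches}
There is a list of at most $\const\log Q$ dictionaries such that for every vertex
$x$ of $\Tri_2$ we can find a dictionary $D$ in the list and a frame $F$ of a face
at distance $\Oh(H)$ with
\begin{equation*}
  F^*\big(z(y)-z(y')\big)\in D+\Oh(\tau h_2)
  \qquad\text{for all edges $yy'$ in the patch of $x$}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\Delta$ be an unmarked triangle of $\Tri_1$. All of its vertices are outer
vertices. By (\ref{eq:edge}), every step of $z$ along an unmarked edge has the
form
\begin{equation*}
  \gamma F\sum_{r=0}^K b_r'Q^{-r}+\Oh(\tau h_2),
  \qquad b_r'\in\bbbz[i],\quad |b_r'|\leq\const ,
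\end{equation*}
where the frame $F$ of the edge satisfies $F_\Delta^*F\in e^{iA}+\Oh(\tau)$ by
Lemma~\ref{le:stars}(b) and (\ref{eq:frames}). Along a marked edge, the steps are
in $S_0/Q+\Oh(\tau h_2)$ with respect to $F_\Delta$.
Hence there is a dictionary $B$, independent of $\Delta$, such that all steps of
$F_\Delta^*z$ along $\partial\Delta$ are in $B+\Oh(\tau h_2)$.

For $y\in\partial\Delta$, let $q(y):=F_\Delta^*(z(y)-v)$ with the vertex $v$
chosen for $\Delta$. Consider an edge $yy'\subseteq\Delta$ of $\Tri_2$, and let
$t:=\min\{t(y),t(y'),m\}$ and $d:=F_\Delta^*(z(y)-z(y'))$.

If $t=m$, then (\ref{eq:rounding}) shows that $d$ is an element of
$\gamma\bbbz[i]$ of length $\Oh(h_2)$. These elements form a dictionary $B_m$.

Let $t<m$. Since $m\leq Q/6$ holds for large $Q$, both endpoints have distance at
least $\smallconst h_1$ from the centroid. The radial projection has a bounded
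Lipschitz constant there, so $\pi(y)$ and $\pi(y')$ are a bounded number of steps
apart on $\partial\Delta$. Up to $\Oh(\tau h_2)$, the difference $q(y)-q(y')$ is
thus a sum of a bounded number of elements of $B$ and of an element of
$\gamma\bbbz[i]$, which has length $\Oh(h_2)$ because all other terms do.
These sums form a dictionary $B_0$, and (\ref{eq:rounding}) implies
\begin{equation*}
  d\in B_0+\Oh(\gamma2^{t-m}).
\end{equation*}
For $t=0$, the error is $\Oh(\tau h_2)$. For $0<t<m$, we also have
$d\in\gamma2^{t-m}\bbbz[i]$. Only a bounded number of points of this lattice lie
within distance $\Oh(\gamma2^{t-m})$ of $B_0$, and they form a dictionary $B_t$.
In all cases, we have $d\in B_t+\Oh(\tau h_2)$, and $B_0,\ldots,B_m$ do not
depend on $\Delta$.

Now let $x$ be a vertex of $\Tri_2$. We choose a vertex $w$ of $\Tri_1$ whose hat
function is at least $1/3$ in $x$. It changes by at most $1/Q$ along an edge of
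$\Tri_2$, so for $Q>3r_0$ the patch meets only triangles of $\Tri_1$ at $w$.
If $w$ is an inner vertex, $z$ is the identity on the patch, and we use the frame
of Lemma~\ref{le:stars}(a) and $D=S_j/Q$.
Otherwise, we use $F_w$, which satisfies $F_w^*F_\Delta\in e^{iA}+\Oh(\tau)$ for
all unmarked triangles $\Delta$ at $w$. The function $t(\cdot)$ vanishes on the
edges of $\Tri_1$, so the values of $t$ occurring in the patch lie in an interval
$[t_0,t_0+2r_0]$ with $t_0\in\{0,\ldots,m\}$. By (\ref{eq:frames}), we can use
\begin{equation*}
  D=(S_0/Q)\cup\bigcup_{t=t_0}^{\min\{t_0+2r_0,m\}} e^{iA}B_t .
\end{equation*}
Altogether, we need at most $J+m+2\leq\const\log Q$ dictionaries.
\end{proof}

\begin{lemma}[Distances on $\Gamma$]\label{le:distances}
The map $Z$ is surjective and satisfies $|Z(x)-x|\leq H/4$.
For all $x,y\in\Gamma_0$ with $|x-y|\leq H$ and all frames $F$ of faces at distance
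$\Oh(H)$, we have
\begin{equation*}
  \tfrac12|x-y|\leq|Z(x)-Z(y)|\leq2|x-y|,\qquad
  |Z(x)-Z(y)|=(1+\Oh(\tau))\,\big|F^*(z(x)-z(y))\big| .
\end{equation*}
\end{lemma}
\begin{proof}
The map $Z$ is homotopic to the homeomorphism $P|_{\Gamma_0}$ of closed surfaces
and hence surjective. We have $|Z(x)-x|=\Oh(h_2+H^2)$, which is below $H/4$ for
large $Q$.

Let $\xi:=z(x)-z(y)$, and let $\nu$ be the normal belonging to $F$.
Near $x$, the function $\nu\cdot(z-\operatorname{id})$ has nodal values of size
$\Oh(Hh_2)$, so the gradient of $\nu\cdot z$ is $\Oh(H)$.
Integrating along a path as in (M3) gives
\begin{equation*}
  |\xi-(x-y)|\leq\tfrac15|x-y|,\qquad |\nu\cdot\xi|\leq\const H|\xi| .
\end{equation*}
The points $z(x)$ and $z(y)$ have distance $\Oh(H^2)$ from $\Gamma$, and so does
the segment between them, since its length is $\Oh(H)$. On this segment, we have
$DP=I-\nu_\Gamma\nu_\Gamma^*+\Oh(H^2)$, where the normal $\nu_\Gamma$ of $\Gamma$
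equals $\nu+\Oh(H)$. Integration shows that $Z(x)-Z(y)$ has the plane coordinates
$F^*\xi+\Oh(H^2|\xi|)$ and a normal component of size $\Oh(H|\xi|)$.
Both estimates now follow from (\ref{eq:tau}).
\end{proof}

So far, the construction has been independent of the mesh used in the
discretization. We now move the vertices of this mesh to the image under $Z$ of a
refinement of $\Tri_2$.

\begin{theorem}[Number of congruence classes]\label{th:classes}
Let $0<\alpha<2$ and $0<\delta\leq\delta_0$. There are constants $\const$ and
$h_0>0$, depending only on $\Gamma$, $\rho$, $\alpha$ and $\delta$, with the
following property. If
\begin{equation*}
  R\geq1,\qquad Rh\leq h_0,\qquad R\,(Rh)^\alpha\leq\epsilon\leq1/2,
\end{equation*}
then the vertices of every $(h,\rho)$-mesh can be moved along $\Gamma$ by at most
$\delta h$ so that the pairs of triangles at distance at most $Rh$ in the new mesh
fall into at most
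\begin{equation*}
  \const R^4\log(R/\epsilon)
\end{equation*}
classes with tolerance $\epsilon$.
\end{theorem}
\begin{proof}
We fix $K$ with $\alpha(1+4/K)<2$. Let $Q\geq Q_0$ be the smallest power of two
with $\tau=Q^{-K}\leq\smallconst_2\epsilon/R$, where the constant $\smallconst_2$
is chosen below. Then $Q\leq\const(R/\epsilon)^{1/K}$. We let $H:=M_1Q^2Rh$, so
that $h_2=Rh$. Condition (\ref{eq:tau}) holds for sufficiently small $h_0$, since
\begin{equation*}
  H^2Q^K\leq\const(R/\epsilon)^{1+4/K}(Rh)^2\leq\const(Rh)^{2-\alpha(1+4/K)} .
\end{equation*}
Let $\Tri_3$ be the uniform refinement of $\Tri_2$ by the factor
$M_3:=\lceil4R/\delta\rceil$. Its triangles have diameter at most $\delta h/2$.
By Lemma~\ref{le:distances}, for every vertex $p$ of the given mesh there is a
vertex $x$ of $\Tri_3$ with $|Z(x)-p|\leq\delta h$. We replace $p$ by $Z(x)$ and
obtain a $(2h,\rho/4)$-mesh by (M4).

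Consider two of its triangles at distance at most $Rh$, with the vertices
$Z(x_1)$, $Z(x_2)$, $Z(x_3)$ and $Z(x_4)$, $Z(x_5)$, $Z(x_6)$. The mutual distances
of these points are at most $5h_2\leq H/2$. Lemma~\ref{le:distances} first yields
$|x_a-x_b|\leq H$ and then $|x_a-x_b|\leq10h_2$, and even $|x_a-x_b|\leq4h$ within
each triple. By (M3), we can choose $r_0$, depending only on $\Gamma$, such that
one patch contains the edges of all triangles of $\Tri_2$ met by the points $x_a$
and by the paths used below. Let $D$ and $F$ be given by Lemma~\ref{le:patches}
for this patch, and let $\zeta_a:=F^*z(x_a)$.

The point $x_1$ is obtained from a vertex of $\Tri_2$ by adding two edge vectors
of a triangle of $\Tri_2$ with coefficients in $\{0,1/M_3,\ldots,1\}$, and so is
$x_4$. The two vertices are connected by a bounded number of edges.
Since $z$ is affine on the triangles of $\Tri_2$, we find
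\begin{equation*}
  \zeta_4-\zeta_1=d_0+\sum_{j=1}^4\frac{n_j}{M_3}d_j+\Oh(\tau h_2)
\end{equation*}
with $d_1,\ldots,d_4\in D$, integers $|n_j|\leq M_3$, and a sum $d_0$ of a bounded
number of elements of $D$. This leaves $\const M_3^4$ possibilities for the main
term. Two points of the same triple are connected by at most
$\const hM_3/h_2\leq\const$ edges of $\Tri_3$. Up to $\Oh(\tau h_2)$, each of the
differences $\zeta_2-\zeta_1$, $\zeta_3-\zeta_1$, $\zeta_5-\zeta_4$ and
$\zeta_6-\zeta_4$ is therefore a sum of a bounded number of elements of $D/M_3$.

We put two pairs into the same class if all five main terms coincide. This gives at
most $\const M_3^4\log Q\leq\const R^4\log(R/\epsilon)$ classes.
By Lemma~\ref{le:distances}, corresponding distances $|Z(x_a)-Z(x_b)|$ within a
class differ by at most $\const\tau h_2\leq\const\smallconst_2\epsilon h$, where
$\const$ does not depend on $\smallconst_2$. By (M3), each of these distances is
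either zero or at least $\smallconst h$. For sufficiently small $\smallconst_2$,
the pairs in a class are therefore $\epsilon$-congruent.
\end{proof}

If $R$ is fixed and $h^\alpha\leq\epsilon\leq1/2$, we can apply the theorem with a
slightly larger exponent and obtain $\Oh(\log(1/\epsilon))$ classes for all
sufficiently small $h$. In order to use this result for the matrix
(\ref{eq:entries}), we have to show that the singular entries depend stably on the
distances, too.

\begin{lemma}[Entries of congruent pairs]\label{le:entries}
Let $g$ satisfy (\ref{eq:radial}) and let $\epsilon$ be sufficiently small. If the
pairs $(\Delta_i,\Delta_j)$ and $(\Delta_{i'},\Delta_{j'})$ in an $(h,\rho)$-mesh
are $\epsilon$-congruent, we have
\begin{equation*}
  |G_{ij}-G_{i'j'}|\leq
  \const\epsilon\int_{\Delta_i}\int_{\Delta_j}\frac{dy\,dx}{|x-y|} .
\end{equation*}
\end{lemma}
\begin{proof}
Let $x\in\Delta_i$ and $y\in\Delta_j$, and let $x'\in\Delta_{i'}$ and
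$y'\in\Delta_{j'}$ have the same barycentric coordinates. For each of the distinct
vertices $p$ of the first pair, let $t_p:=\psi_p(x)-\psi_p(y)$ with the hat
function $\psi_p$. Due to $x-y=\sum_pt_pp$ and $\sum_pt_p=0$, we have
\begin{equation*}
  |x-y|^2=-\frac12\sum_{p,q}t_pt_q|p-q|^2 .
\end{equation*}
Vertices coincide in one pair if and only if they do in the other, so the same
formula with the same coefficients holds for $|x'-y'|^2$.
We have $|p-q|\leq|x-y|+2h$, and (M3) implies
$\sum_p|t_p|\leq\min\{2,\const|x-y|/h\}$. Consequently,
\begin{equation*}
  \big||x'-y'|^2-|x-y|^2\big|
  \leq\const\epsilon\Big(\sum_p|t_p|\Big)^2(|x-y|+2h)^2
  \leq\const\epsilon|x-y|^2,
\end{equation*}
and (\ref{eq:radial}) yields $|g(x',y')-g(x,y)|\leq\const\epsilon/|x-y|$.
By shape regularity, the areas of corresponding triangles agree up to a factor of
$1+\Oh(\epsilon)$, and integrating completes the proof.
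\end{proof}

We use the following properties of the $\htwo$-matrix $\widetilde G$ constructed
in \cite{BOHE22} for an asymptotically smooth translation-invariant kernel function
on a shape-regular quasi-uniform mesh, with its admissibility and leaf size
parameters fixed. Its transfer and coupling matrices have $\Oh(k^2\log n)$
coefficients \cite[Theorem~3 and Remark~1]{BOHE22}. Its nearfield consists of the
entries $G_{ij}$ for inadmissible pairs of leaf boxes, and these boxes have diameter
$\Oh(\sqrt{k/n})$ by the choice of the maximal level. The nearfield thus involves
only triangles at distance $\Oh(\sqrt k\,h)$. Since interpolation converges
exponentially, a rank of $k=\Oh(\log^3n)$ suffices for any algebraic accuracy.

\begin{theorem}[Storage requirements of the kernel-dependent data]
\label{th:storage}
Let $g$ be asymptotically smooth and satisfy (\ref{eq:radial}). Let $0<\alpha<2$,
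$0<\delta\leq\delta_0$ and $k\leq\const\log^3n$. The vertices of every sufficiently
fine $(h,\rho)$-mesh can be moved along $\Gamma$ by at most $\delta h$ so that, on
the new mesh, there is a matrix $\widehat G$ that differs from $\widetilde G$ only
in the nearfield and has the following properties:
\begin{itemize}
\item Its transfer, coupling and nearfield matrices together contain
$\Oh(k^2\log n)$ distinct coefficients.
\item We have $\|\widehat G-\widetilde G\|_2\leq\const h^{3+\alpha}$.
\item For the Laplace kernel, every nearfield entry has a relative error of at most
$\const h^\alpha$, and
\begin{equation*}
  |x^*(\widehat G-\widetilde G)y|\leq
  \const h^\alpha(x^*Gx)^{1/2}(y^*Gy)^{1/2}
  \qquad\text{for all } x,y\in\bbbr^n .
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
We choose $R=\const\sqrt k$ such that all nearfield pairs have distance at most
$Rh$, and let $\epsilon:=h^\alpha/R$. Since $R$ grows at most polylogarithmically,
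Theorem~\ref{th:classes} applies with any exponent in $(\alpha,2)$ once $h$ is
small. It yields $\Oh(k^2\log n)$ classes. We replace every nearfield entry by the
entry of one representative of its class. Lemma~\ref{le:entries} gives the
entrywise estimate, and it bounds all absolute row and column sums of
$\widehat G-\widetilde G$ by
\begin{equation*}
  \const\epsilon h^2\sup_x\int_{|x-y|\leq5Rh}\frac{dy}{|x-y|}
  \leq\const\epsilon Rh^3=\const h^{3+\alpha},
\end{equation*}
where $x$ and $y$ range over the mesh. This implies the bound for the spectral norm.

The last claim follows from the well-known estimate
$x^*Gx\geq\smallconst h^3|x|^2$. To see that it holds uniformly for our meshes,
recall that $x^*Gx$ is the Dirichlet energy of the single-layer potential, so
\begin{equation*}
  x^*Gx\geq2\sum_ix_i\int_{\Delta_i}w\,dy-\int_{\bbbr^3}|\nabla w|^2\,dy
\end{equation*}
for all compactly supported Lipschitz functions $w$. It suffices to take
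$w(y)=\smallconst'\sum_ix_i\max\{0,\smallconst h-|y-y_i|\}$ with the centroids $y_i$
and small constants $\smallconst,\smallconst'$.
\end{proof}

\begin{remark}[Remaining data]
We do not need a pointer for every nearfield entry. If we store the dictionary
labels of every patch and, for every mesh vertex, its triangle in $\Tri_2$ and its
two integer coordinates there, then the class of a pair can be read off in a bounded
number of operations, as in the proof of Theorem~\ref{th:classes}. These are
$\Oh(n)$ integers, as for the mesh itself. The leaf matrices contain only integrals
of polynomials and do not depend on $g$. If stored explicitly, they still take
$\Oh(kn)$ units.
\end{remark}

\section{Lower bounds}
\label{se:lower}

The following results hold for every sufficiently fine $(h,\rho)$-mesh, however it
was constructed, and for all $0\leq\epsilon\leq1/2$. The first two only use single
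triangles, i.e., the diagonal of the nearfield.

\begin{theorem}[Translations]\label{th:translations}
Assume that the triangles can be split into $N$ sets such that corresponding edge
vectors within a set differ by at most $\epsilon h$. Then
$N\geq\smallconst(\epsilon+h)^{-2}$. In particular, $\epsilon\leq h$ implies
$N\geq\smallconst n$.
\end{theorem}
\begin{proof}
Within a set, the normals agree up to their sign and an error of $\Oh(\epsilon)$.
Every unit vector is a normal of the closed surface $\Gamma$, so by (M2) it is within
$\Oh(h)$ of the normal of a triangle. Hence $2N$ caps of radius $\Oh(\epsilon+h)$
cover the unit sphere.
\end{proof}

Counting angle defects is the classical tool for polyhedra with congruent faces,
see, e.g., \cite{EP20,GE26}. We combine it with Cramer's rule to get a bound that is
uniform in the shapes and allows for a tolerance. For the torus, we use Fu's theorem
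\cite{FU93}: for $(h,\rho)$-meshes with fixed $\rho$ and $h\to0$, the angle defects,
considered as point masses in the vertices, converge weakly to $\kappa\,dx$, where
$\kappa$ is the Gaussian curvature of $\Gamma$.

\begin{theorem}[Necessity of the logarithm]\label{th:log}
If the triangles fall into $N$ classes with tolerance $\epsilon$, we have
\begin{equation*}
  N\geq\smallconst\log\frac1{\epsilon+h^2}\quad\text{if $\Gamma$ is not a torus},
  \qquad
  N\geq\smallconst\log\frac h{\epsilon+h^2}\quad\text{if $\Gamma$ is a torus}.
\end{equation*}
This remains true if the triangles may be rescaled before they are compared.
\end{theorem}
\begin{proof}
We introduce one unknown for each of the three corners of each class and consider
the following linear system $Mx=b$: the three unknowns of every class add up to $1$,
and the unknowns of the corners meeting in any vertex add up to $2$.
The coefficients are integers, and by (M2) the Euclidean norms of the rows of $M$ are
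bounded by a constant $\beta\geq2$.

Let $x\in\bbbr^{3N}$ contain the angles of one representative of each class, divided
by $\pi$. By shape regularity, corresponding angles within a class differ by
$\Oh(\epsilon)$. This is the only property of the classes that we use. By (M2), the
residual $d:=Mx-b$ satisfies $\|d\|_\infty\leq\const(\epsilon+h^2)$.
Let $r\leq3N$ be the rank of $M$.

Assume first that the system has no solution. We choose $r$ columns $M'$ spanning
the range of $M$ and write $Mx=M'x'$. The matrix $(M'\,|\,b)$ has rank $r+1$, and we
restrict it and $d$ to $r+1$ linearly independent rows. The determinant is a non-zero
integer, so $d=M'x'-b$, expansion along the last column and Hadamard's inequality give
\begin{equation*}
  1\leq|\det(M'\,|\,b)|=|\det(M'\,|\,d)|\leq(r+1)\beta^r\|d\|_\infty
  \leq\const^N(\epsilon+h^2).
\end{equation*}
This implies the first bound, and hence also the second.

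Assume now that the system has a solution. Summing over all corners of the mesh shows
that $n$ is twice the number of vertices. Since there are $3n/2$ edges, the Euler
characteristic vanishes, and $\Gamma$ is a torus. We choose an invertible $r\times r$
submatrix of $M$ and change the corresponding components of $x$ so that the
corresponding equations hold. Since the system is consistent, the new vector solves
all equations, and by Cramer's rule it differs from $x$ by at most
$r\beta^{r-1}\|d\|_\infty$ in each component.
We can therefore correct the angle of every triangle $\Delta$ at every vertex $v$ by an
amount $\eta_{\Delta,v}$ with $|\eta_{\Delta,v}|\leq\const^N(\epsilon+h^2)$ such that
the corrections add up to zero in every triangle and to the angle defect $\kappa_v$
in every vertex. Since $\kappa$ varies by $\Oh(h)$ between the vertices of a triangle,
we obtain
\begin{equation*}
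  \sum_v\kappa(v)\kappa_v=\sum_\Delta\sum_{v\in\Delta}\kappa(v)\eta_{\Delta,v}
  \leq\const nh\,\const^N(\epsilon+h^2)\leq\const^N\frac{\epsilon+h^2}{h}.
\end{equation*}
By Fu's theorem, the left-hand side tends to $\int_\Gamma\kappa^2\,dx$, which is
positive because a closed surface in $\bbbr^3$ has a point of positive curvature.
This proves the second bound.
\end{proof}

Finally, distances with a relative accuracy better than $h^2$ reveal the curvature.
This is the reason for the condition $\alpha<2$ in Theorem~\ref{th:classes}.

\begin{theorem}[Necessity of the exponent two]\label{th:threshold}
There is an absolute constant $R_0$ with the following property. If $\Gamma$ is not
a round sphere and the pairs of triangles at distance at most $R_0h$ fall into $N$
classes with tolerance $\epsilon\leq h^2$, then
\begin{equation*}
  N\geq\smallconst\big(h+\sqrt\epsilon/h\big)^{-1/15}.
\end{equation*}
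For $\epsilon=h^\alpha$ with $\alpha>2$, the number of classes hence grows at least
like a power of $n$.
\end{theorem}
\begin{proof}
For every $p\in\Gamma$, we consider the six nodes of the quadratic Lagrange element on
an equilateral triangle with side length $R_0h/2$ and centre $p$ in the tangent plane,
and choose mesh vertices $p_1,\ldots,p_6$ within $2h$ of these nodes.
If $R_0$ is large enough, their mutual distances are at most $R_0h$, and quadratic
interpolation in their projections to the tangent plane is uniformly stable.
Each of the $15$ distances occurs in a pair of triangles at distance at most $R_0h$,
and we label it by the class of this pair and its position among the $15$ distances
of the pair. This leaves at most $(15N)^{15}$ lists of labels.

Assume that $p$ and $q$ have the same list. Then $(p_a)$ and $(q_a)$ are
$\epsilon$-congruent, so the matrices $X,Y\in\bbbr^{3\times5}$ with the columns
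$p_a-p_1$ and $q_a-q_1$ satisfy $\|X^*X-Y^*Y\|_{\mathrm{tr}}\leq\const\epsilon h^2$ in
the trace norm. Let $|X|:=(X^*X)^{1/2}$. We have
$\|XY^*\|_{\mathrm{tr}}=\||X||Y|\|_{\mathrm{tr}}\geq\operatorname{tr}(|X||Y|)$, and
therefore
\begin{equation*}
  \min_{U\in O(3)}\|X-UY\|_F^2
  =\|X\|_F^2+\|Y\|_F^2-2\|XY^*\|_{\mathrm{tr}}
  \leq\big\||X|-|Y|\big\|_F^2\leq\|X^*X-Y^*Y\|_{\mathrm{tr}},
\end{equation*}
where the last step is the Powers--St{\o}rmer inequality \cite[Lemma~4.1]{POST70}.
Hence an isometry of $\bbbr^3$ moves every $q_a$ to within
$\const\sqrt\epsilon h\leq\const h^2$ of $p_a$. Let $\Gamma'$ be the image of $\Gamma$
under this isometry. The six points contain a shape-regular triangle of size $\sim h$,
so the tangent planes of $\Gamma$ and $\Gamma'$ near $p$ agree up to $\Oh(h)$.

Within distance $\Oh(h)$ of $p$, the two pieces of surface are thus graphs over the
tangent plane in $p$ of functions with bounded $C^3$-norms and gradients of size
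$\Oh(h)$. Their difference is $\Oh(\sqrt\epsilon h)$ in the six interpolation points,
so its quadratic Taylor polynomial is $\Oh(\sqrt\epsilon h+h^3)$ there. By the stability
of the interpolation, its second derivatives are $\Oh(\sqrt\epsilon/h+h)$, and we get
\begin{equation*}
  |\kappa(p)-\kappa(q)|\leq\const\big(h+\sqrt\epsilon/h\big).
\end{equation*}
By Liebmann's theorem, the round spheres are the only closed connected surfaces in
$\bbbr^3$ of constant Gaussian curvature. Hence $\kappa(\Gamma)$ is an interval of
positive length, and we conclude $(15N)^{15}(h+\sqrt\epsilon/h)\geq\smallconst$.
\end{proof}

We conclude that for $\epsilon=h^\alpha$ with $1<\alpha<2$, the smallest possible
number of congruence classes of pairs at distance $\Oh(h)$ is of the exact order
$\log n$ on every smooth closed surface, compared to $n$ for translations, and that
this order can be reached from any sufficiently fine mesh by a small displacement of
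its vertices. The result is asymptotic: the constants of the construction are large
and grow as $\alpha$ approaches $2$, and we make no claim about practical problem sizes.
The borderline case $\alpha=2$, the round sphere with $\alpha>2$, the optimal dependence
on $R$, and kernel functions involving normal vectors remain open.

\begin{thebibliography}{99}

\bibitem{BEEPGI94}
M.~Bern, D.~Eppstein, and J.~Gilbert.
\newblock Provably good mesh generation.
\newblock {\em J. Comput. System Sci.}, 48:384--409, 1994.

\bibitem{BOOU05}
J.-D. Boissonnat and S.~Oudot.
\newblock Provably good sampling and meshing of surfaces.
\newblock {\em Graphical Models}, 67:405--451, 2005.

\bibitem{BO10}
S.~B\"orm.
\newblock {\em Efficient Numerical Methods for Non-local Operators}, volume~14 of
{\em EMS Tracts in Mathematics}.
\newblock EMS, 2010.

\bibitem{BOHA02}
S.~B\"orm and W.~Hackbusch.
\newblock $\htwo$-matrix approximation of integral operators by interpolation.
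\newblock {\em Appl. Numer. Math.}, 43:129--143, 2002.

\bibitem{BOHE22}
S.~B\"orm and J.~Henningsen.
\newblock $\htwo$-matrices for translation-invariant kernel functions.
\newblock arXiv:2210.16609, 2022.

\bibitem{BR65}
J.~E. Bresenham.
\newblock Algorithm for computer control of a digital plotter.
\newblock {\em IBM Systems J.}, 4:25--30, 1965.

\bibitem{EP20}
D.~Eppstein.
\newblock On polyhedral realization with isosceles triangles.
\newblock arXiv:2009.00116, 2020.

\bibitem{FLHC10}
C.-W. Fu, C.-F. Lai, Y.~He, and D.~Cohen-Or.
\newblock K-set tilable surfaces.
\newblock {\em ACM Trans. Graph.}, 29(4), 2010.

\bibitem{FU93}
J.~H.~G. Fu.
\newblock Convergence of curvatures in secant approximations.
\newblock {\em J. Differential Geom.}, 37:177--190, 1993.

\bibitem{GE26}
G.~M. Georgiou.
\newblock Convex polyhedra with congruent triangular faces: the minimum face count,
with and without reflections.
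\newblock arXiv:2608.01109, 2026.

\bibitem{GRRO87}
L.~Greengard and V.~Rokhlin.
\newblock A fast algorithm for particle simulations.
\newblock {\em J. Comp. Phys.}, 73:325--348, 1987.

\bibitem{HANO89}
W.~Hackbusch and Z.~P. Nowak.
\newblock On the fast matrix multiplication in the boundary element method by panel
clustering.
\newblock {\em Numer. Math.}, 54:463--491, 1989.

\bibitem{MA19}
E.~Makai, Jr.
\newblock On polyhedra inscribed in $S^2$, with approximately equal edges.
\newblock arXiv:1909.02874, 2019.

\bibitem{MC34}
E.~J. McShane.
\newblock Extension of range of functions.
\newblock {\em Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{POST70}
R.~T. Powers and E.~St{\o}rmer.
\newblock Free states of the canonical anticommutation relations.
\newblock {\em Comm. Math. Phys.}, 16:1--33, 1970.

\bibitem{SASC11}
S.~A. Sauter and C.~Schwab.
\newblock {\em Boundary Element Methods}.
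\newblock Springer, 2011.

\bibitem{SE26}
M.~Self.
\newblock Convex polytopes with regular 2-faces: infinite families and finitely many
exceptions.
\newblock arXiv:2612.03237, 2026.

\bibitem{SISC10}
M.~Singh and S.~Schaefer.
\newblock Triangle surfaces with discrete equivalence classes.
\newblock {\em ACM Trans. Graph.}, 29(4), 2010.

\end{thebibliography}

\end{document}
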